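\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\EMD}{EMD}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\bigo}{\textup{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\textup{e}}
\renewcommand{\i}{\textup{i}}
\renewcommand{\d}{\,\textup{d}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
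\newcommand{\bC}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\title{Earth Mover Fourier Approximation\\ with Fewer Samples than Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a sparse Fourier transform can be sub-linear in the sparsity $k$ itself, when its error is measured by the Earth Mover Distance between lists of (frequency, coefficient) pairs, as proposed by Lawlor, Wang and Christlieb. Our randomized algorithm attains average error $\eps\ge k^{-c}$ per term with $\bigo(k/(\eps^2\log k))$ non-adaptive samples and arithmetic operations, whatever the bandwidth. It applies to every signal with $k$ real, unit-separated frequencies and energy at most $k$ whose fourth moment is below the trivial bound by a power of $k$. Independent noise as strong as the signal is allowed. With such noise the bound is optimal in both $k$ and $\eps$. For small fixed $\eps$ it is optimal even for adaptive, noiseless samples. Under the same kind of moment condition, the method estimates the best $k$-term approximation error of a non-sparse function on the circle or the Boolean cube at the same cost, which is again optimal.
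\end{abstract}

\section{Introduction}
\label{sec:intro}

A sparse Fourier algorithm describes the spectrum of a signal
\begin{equation}
\label{eq:signal}
S(t)=\sum_{j=1}^k a_j\e^{2\pi\i\omega_jt},\qquad |\omega_j|\le N/2,
\end{equation}
at a cost governed by the number of terms $k$ and not by the bandwidth $N$. In most settings this cost is now close to linear in $k$. That looks like the end of the road, since even with the frequencies known it takes $k$ samples to solve for $k$ coefficients.

This objection concerns exact recovery. Lawlor, Wang and Christlieb \cite{LWC} pointed out that in applications such as wide-band spectral estimation, a frequency located to within a small fraction of the bandwidth is already useful. They proposed to compare the true and computed lists of terms by an Earth Mover Distance \cite{RTG}. We use it in the form
\begin{equation}
\label{eq:emd}
\EMD=\min_{\pi}\sum_{j=1}^k\Bigl(|a_j-\wt a_{\pi(j)}|+|a_j|\,\frac{|\omega_j-\wt\omega_{\pi(j)}|}{N}\Bigr),
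\end{equation}
where $\pi$ runs over permutations. For the unimodular coefficients considered in \cite{LWC}, the summand is exactly their cost EMD(1). The weight $|a_j|$ lets us include arbitrarily small coefficients, whose frequencies cannot be located.

For coefficients of size about one, $\EMD\le\eps k$ says that the computed terms can be paired with the true ones so that a typical pair agrees to within $\eps$, in both complex amplitude and relative frequency. In other words, the joint distribution of frequency and coefficient has been recovered. In this paper we show that, for small fixed $\eps$ and signals that are not extremely concentrated in time, the cost of this task is $\Theta(k/\log k)$. The number of samples per term thus tends to zero.

\subsection{Related Work}

Sub-linear algorithms for approximate DFTs include \cite{GGIMS,Iwen,HIKP}, and real frequencies are treated in \cite{PS}. The algorithm of \cite{LWC} reads each frequency from the phase difference between two slightly shifted DFTs. It uses $\Theta(k)$ samples and $\Theta(k\log k)$ time on random noiseless signals, and was extended to noisy data in \cite{CLW}. See \cite{GHIKPS} for another average-case algorithm with $\bigo(k)$ samples. All of these methods identify individual terms, and all take at least $k$ samples.

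Earth Mover guarantees also appear in work that treats the coefficients as \emph{masses} to be transported \cite{IP,CDHNSY}. In that metric nearby terms may be merged, so a low-resolution picture of the spectrum is enough. In \eqref{eq:emd} every term has mass one and its coefficient is a \emph{coordinate}. Terms cannot be merged, however many of them share a resolution cell.

A second line of work asks only how close a function on $\F_2^n$ is to being $k$-sparse. After the testers of \cite{GOSSW,WY}, Yaroslavtsev and Zhou \cite{YZ} estimated the squared $\ell_2$ distance to fixed accuracy with $\bigo(k)$ queries. They proved a non-adaptive lower bound of $\Omega(\sqrt k)$ and asked for the true order. Ghosh and Roy \cite{GR} give an estimator with $\wt{\bigo}(k)$ queries and state a lower bound of $\Omega(k)$ for real-valued functions. We know of no earlier algorithm for this problem, or for \eqref{eq:emd}, that takes $o(k)$ samples.

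The rate $k/\log k$ is familiar from the theorem of Valiant and Valiant \cite{VV} on learning a probability distribution up to relabeling, and our results are a Fourier counterpart of theirs. Similar logarithmic gains occur for non-smooth functionals of a vector observed in independent Gaussian noise \cite{LNS,CL}. Our lower bounds use the method of two priors from that literature. The upper bounds face different obstacles: the frequencies are unknown, aliasing is controlled only for pairs of them, and all bins are estimated from the same few samples. Besides the phase shift of \cite{LWC}, we borrow the Poisson product estimator from Monte Carlo simulation (see \cite{BPRF}), the Taylor method for non-equispaced FFTs \cite{AD}, and an argument of Borwein and Erd\'elyi on shift-invariant spaces \cite{BE}.

\subsection{New Results}

Fix $0<\gamma<1$. Throughout, $k$ is sufficiently large and all constants may depend on $\gamma$. For a function on $\R$ put
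\[
\|S\|_4^4=\sup_{T=1,2,\dots}\frac1{2T}\int_{-T}^T|S(t)|^4\d t,
\]
which gives the usual norm when $S$ has period one. Let $\cS_\gamma$ be the class of signals \eqref{eq:signal} with real frequencies such that
\begin{equation}
\label{eq:class}
|\omega_j-\omega_l|\ge1\quad(j\ne l),\qquad \sum_j|a_j|^2\le k,\qquad \|S\|_4^4\le k^{3-\gamma}.
\end{equation}
Coefficients may vanish. The second condition fixes the scale, and the third is mild. For integer frequencies one always has $\|S\|_4^4\le\|S\|_\infty^2\|S\|_2^2\le k^3$, so we are asking for some power saving over the trivial bound. If in addition the phases are independent and uniform, as in \cite{LWC}, then $\E\|S\|_4^4\le2k^2$ for every choice of frequencies and magnitudes.

A sample at $t\in\R$ returns $S(t)+\eta$. The noise terms $\eta$ of different samples are independent copies of a variable with $\E\eta=0$ and $\E|\eta|^4\le2k^2$. This includes exact samples, and also complex Gaussian noise of variance $k$. We charge unit time for a sample, an arithmetic operation, a rounding, an elementary function, a draw from a standard distribution, and an addition in $\F_2^n$.

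\begin{thm}
\label{thm:upper}
There is $c>0$ such that for $k^{-c}\le\eps\le1/2$ a randomized, non-adaptive algorithm with sampling and runtime complexity
\[
\bigo\Bigl(\frac{k}{\eps^2\log k}\Bigr)
\]
has the following property. For every $S\in\cS_\gamma$, with probability at least $0.9$, it returns $k$ pairs $(\wt\omega_j,\wt a_j)$ with $\EMD\le\eps k$. They are reported as $\bigo(\eps^{-8})$ distinct pairs with multiplicities.
\end{thm}

The output determines $\sum_j|a_j|$ to within $\eps k$. If the non-zero coefficients have modulus at least $1/2$, it also determines their number to within $2\eps k$. It does not give exact frequencies, and it is not an $L^2$ approximation of $S$.

\begin{thm}
\label{thm:lower}
There is $\eps_0>0$ with the following property. Let $N\ge2k$ and $\eps\le\eps_0$. Suppose that an algorithm, possibly adaptive and randomized, takes at most $m$ samples at arbitrary real times and achieves $\EMD\le\eps k$ with probability $0.9$ for every $S\in\cS_\gamma$ with integer frequencies.
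\begin{itemize}
\item[\rm(A)] With complex Gaussian noise of variance $k$, we have $m=\Omega(k/(\eps^2\log k))$.
\item[\rm(B)] With exact samples, we have $m=\Omega(k/\log k)$.
\end{itemize}
\end{thm}

The method extends to functions that are not sparse. For $f$ on $\T=\R/\Z$ or $\F_2^n$, with the uniform probability measure, let $\Err_k(f)$ be the sum of $|\wh f(\omega)|^2$ over all but the $k$ largest coefficients. Samples of $f$ are exact.

\begin{thm}
\label{thm:err}
There are $c,\eps_0>0$ such that the following hold for $k^{-c}\le\eps\le\eps_0$. Consider estimating $\Err_k(f)$ to within $\eps$, with probability $0.9$, for functions $f$ on $\T$ or $\F_2^n$ with $\|f\|_2\le1$ and $\|f\|_4^4\le k^{1-\gamma}$.
\begin{itemize}
\item[\rm(A)] This can be done with $\bigo(k/(\eps^2\log k))$ non-adaptive samples and operations.
\item[\rm(B)] Even adaptive algorithms need $\Omega(k/(\eps^2\log k))$ samples on $\T$. The same holds for $\pm1$-valued functions on $\F_2^n$ when $n\ge2k$.
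\item[\rm(C)] If the moment condition is weakened to $\|f\|_4^4\le100k$, then $\Omega(k)$ samples are needed on $\T$, and on $\F_2^n$ when $2^n\ge 8k$.
\end{itemize}
\end{thm}

Boolean functions always satisfy the moment condition. For them, in the above range of $\eps$, the dimension-free complexity of the problem in \cite{YZ} is therefore $\Theta(k/(\eps^2\log k))$. In particular, at fixed accuracy a linear lower bound holds for general real-valued functions but cannot hold for Boolean ones.

Section~\ref{sec:prelim} sets up the notation and proves four lemmas. Section~\ref{sec:algs} describes the estimator on which both upper bounds rest, and section~\ref{sec:analysis} derives those bounds. The lower bounds are proved in section~\ref{sec:lower}, and section~\ref{sec:conclusion} lists some remaining questions.

\section{Mathematical Background}
\label{sec:prelim}

\subsection{Preliminaries}

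The plan is to use a window of $p\gg k$ points, so that aliasing is rare, but to read only $m\ll k$ of them. Each bin is then seen through noise of variance about $k/m$, which for fixed $\eps$ is of order $\log k$. This hides a typical coefficient. However, it damps the characteristic function of the bin values, at arguments up to $1/\eps$, by only a small power of $k$. Averaging over many bins makes up for that loss.

We write $\ip uv=\Re\sum_c\overline{u_c}v_c$ on $\C^d$, and $X\lesssim Y$ for $X=\bigo(Y)$. Three settings are treated together.
\begin{itemize}
\item[(R)] Here $S\in\cS_\gamma$, $d=2$, $t_0=0$, and $f(t)=\bigl(S(t),S(t+\frac1{2N})\bigr)$. The coefficient of $f$ at $\omega_j$ is $v_{\omega_j}=a_j\,(1,\e^{\pi\i\omega_j/N})$.
\item[(T)] Here $d=1$, and $f:\T\to\C$ is scaled so that $\|f\|_2^2\le k$ and $\|f\|_4^4\le k^{3-\gamma}$. The point $t_0$ is uniformly random, and $v_\omega$ is the Fourier coefficient of $f(t_0+\cdot)$ at $\omega$.
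\item[(F)] This is the same as (T), with $\F_2^n$ in place of $\T$.
\end{itemize}
In every case $\sum|v_\omega|^2\le2k$ and $\|f\|_4^4\lesssim k^{3-\gamma}$. The quantity we shall estimate is
\[
\Psi(u)=\sum_\omega\psi(\ip u{v_\omega}),\qquad \psi(s)=\e^{\i s}-1-\i s,\qquad |u|\le U.
\]
Put $\alpha=\gamma/16$ and assume $1\le U\le k^\alpha$. Let $p$ be the least power of two that is at least $k^{1+\alpha}$, and set
\[
K=\lceil k^{1+\alpha/2}\rceil,\qquad \kappa=\frac{K\log^2k}{p},\qquad\text{so that}\quad\sqrt\kappa\lesssim k^{-\alpha/5}.
\]

\paragraph{The window.}
In (R) and (T) let $\Gamma=\Z^2$, with the probability distribution $\rho(x)\propto\e^{-\pi|x|^2/p}$. Let $\sigma(x)=x_1\sigma_1+x_2\sigma_2$, where $\sigma_1,\sigma_2$ are independent and uniform in $[0,1]$. In (F) let $\Gamma=\F_2^{\log_2p}$, let $\rho$ be uniform, and let $\sigma:\Gamma\to\F_2^n$ be a uniformly random linear map. Write
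\[
t(x)=t_0+\sigma(x),\qquad g(x)=f(t(x)).
\]
In (T) and (F) the points $t(x)$ are uniform and pairwise independent.

The characters of $\Gamma$ are denoted $\chi_\theta$, where the \emph{bin} $\theta$ lies in $\T^2$ or $\F_2^{\log_2p}$. Let $\lambda$ be Haar measure of total mass $p$ on the bins. For functions of $\theta$, the norm $\|\cdot\|$ is that of $L^2(\lambda)$. Composition with $\sigma$ sends a frequency $\omega$ to a bin $\theta_\omega$. For $\omega\ne\omega'$ the difference $\theta_\omega-\theta_{\omega'}$ is uniform in (T) and (F). In (R) it has density at most $4$ relative to the uniform distribution, because $|\omega-\omega'|\ge1$.

Let $\wh\rho(\theta)=\sum_x\rho(x)\chi_\theta(x)$. The Poisson summation formula
\begin{equation}
\label{eq:poisson}
\sum_{x\in\Z^2}\e^{-\pi|x|^2/p}\chi_\theta(x)=p\sum_{y\in\Z^2}\e^{-\pi p|\theta+y|^2}
\end{equation}
shows that $\rho\le1/p$ and $\wh\rho\ge0$. Both facts are trivial in (F). The windowed transform of $g$ is
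\[
A(\theta)=\sum_x\rho(x)g(x)\overline{\chi_\theta(x)}.
\]
A frequency $\omega$ contributes $v_\omega\wh\rho(\theta-\theta_\omega)$ to it. For any $g$, Parseval's identity gives
\begin{equation}
\label{eq:parseval}
\|A\|^2=p\sum_x\rho(x)^2|g(x)|^2\le\sum_x\rho(x)|g(x)|^2.
\end{equation}
For our $g$ we have
\begin{equation}
\label{eq:energy}
\E\sum_x\rho(x)|g(x)|^2\lesssim k.
\end{equation}
This is clear in (T) and (F). In (R) we have $\E\wh\rho(\theta_\omega-\theta_{\omega'})\le4\rho(0)\le4/p$ for $\omega\neq\omega'$, so the left side is at most $2k+4(\sum|v_\omega|)^2/p\lesssim k$.

\paragraph{The functional.}
A Gaussian window spreads each coefficient over a continuum of bins. We undo this by the choice of a test function. Let
\[
\begin{array}{lll}
\Phi(s)=s\psi'(s)=\i s(\e^{\i s}-1),&\beta=1/2&\text{in (R) and (T)},\\[2pt]
\Phi(s)=\psi(s),&\beta=1&\text{in (F)},
\end{array}
\]
and define $I_u(A)=\int\Phi(\ip u{A(\theta)})\d\lambda(\theta)$. For all real $s$ and all $r\ge1$,
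\begin{equation}
\label{eq:Phi}
\begin{gathered}
|\Phi(s)|\le\min(s^2,2|s|),\qquad|\Phi'(s)|\le2|s|,\qquad|\Phi^{(r)}(s)|\le|s|+r+1,\\
\Re\Phi(s)=-s^2/(2\beta)+\bigo(s^4).
\end{gathered}
\end{equation}
The bound on $\Phi'$ and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:lip}
|I_u(A)-I_u(A')|\le2U^2\bigl(\|A\|+\|A'\|\bigr)\|A-A'\|.
\end{equation}

\subsection{Technical Lemmas}

The first lemma says that a single frequency contributes the right amount to $I_u$.

\begin{lemma}
\label{lem:bump}
There is a function $0\le b\le1$ on the bins with $\sup|\wh\rho-b|\le k^{-10}$ and
\[
\int\Phi(s\,b(\theta))\d\lambda(\theta)=\psi(s)+\bigo(k^{-10}s^2)\qquad(s\in\R).
\]
Its support is the disc $|\theta|\le p^{-1/2}\log k$ in {\rm(R)} and {\rm(T)}, and $\{0\}$ in {\rm(F)}. Moreover $p\sum_x\rho(x)^2=\beta+\bigo(k^{-5})$.
\end{lemma}

\begin{proof}
In (F) take $b=\wh\rho=\one_{\{0\}}$. Otherwise take $b(\theta)=\e^{-\pi p|\theta|^2}$ on the stated disc. It approximates $\wh\rho$ as claimed by \eqref{eq:poisson}. The substitution $y=\pi p|\theta|^2$ turns $\lambda$ into Lebesgue measure, and
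\[
\int_0^{\pi\log^2k}s\e^{-y}\psi'(s\e^{-y})\d y=\psi(s)-\psi\bigl(s\e^{-\pi\log^2k}\bigr).
\]
Now use $|\psi(s)|\le s^2/2$. The same substitution gives $\|b\|^2=1/2+\bigo(k^{-10})$, and $p\sum\rho^2=\|\wh\rho\|^2$.
\end{proof}

Let $D_\omega=\theta_\omega+\supp b$. The next lemma controls the overlaps among these sets.

\begin{lemma}
\label{lem:head}
Let $\cH$ be a fixed set of at most $K$ frequencies, and let $A_\cH$ be their contribution to $A$. There is a function $A_1$ supported in $D=\bigcup_{\omega\in\cH}D_\omega$ such that $\|A_1\|^2\le2k$ and, for $|u|\le U$,
\[
\E\|A_\cH-A_1\|^2\lesssim\kappa k,\qquad
\E\Bigl|I_u(A_1)-\sum_{\omega\in\cH}\psi(\ip u{v_\omega})\Bigr|\lesssim U^2\kappa k.
\]
In particular, $\E|I_u(A)-\Psi(u)|\lesssim U^2k^{1-\alpha/5}$ in setting {\rm(R)}.
\end{lemma}

\begin{proof}
Call $\omega\in\cH$ aliased if $D_\omega$ meets $D_{\omega'}$ for another $\omega'\in\cH$. A given pair meets with probability $\bigo(p^{-1}\log^2k)$, so a given $\omega$ is aliased with probability $\bigo(\kappa)$.

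Replacing $\wh\rho$ by $b$ changes $A_\cH$ by $\bigo(k^{-5})$ in norm. Split the resulting sum $\sum v_\omega b(\cdot-\theta_\omega)$ as $A_1+A_2$, where $A_2$ collects the aliased terms. Then
\[
\E\|A_2\|^2\le\sum_{\omega}|v_\omega|^2\,\P[\omega\text{ aliased}]+\sum_{\omega\ne\omega'}|v_\omega||v_{\omega'}|\,\P[D_\omega\cap D_{\omega'}\ne\emptyset]\lesssim\kappa k,
\]
since $(\sum_\cH|v_\omega|)^2\le2Kk$. The terms of $A_1$ have disjoint supports, so Lemma~\ref{lem:bump} applies to each separately. The values of $\psi$ at the aliased frequencies have expected total modulus $\bigo(U^2\kappa k)$. This proves the displayed bounds. For the last claim let $\cH$ contain all $k$ frequencies, and use \eqref{eq:lip} and Cauchy--Schwarz.
\end{proof}

When $f$ is not sparse, we must also show that its small coefficients do not combine into large bin values. The proof needs most triples of sample points to be independent, which is a second reason for using a two-dimensional window.

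\begin{lemma}
\label{lem:tail}
In settings {\rm(T)} and {\rm(F)}, for $|u|\le U$,
\[
\E\bigl|\Re\bigl(I_u(A)+I_{\i u}(A)-\Psi(u)-\Psi(\i u)\bigr)\bigr|\lesssim U^4k^{1-\alpha/5}.
\]
\end{lemma}

\begin{proof}
Let $\cH$ index the $K$ largest coefficients. Let $f_*$ be $f$ with these terms removed, and let $A_*=A-A_\cH$ be its windowed transform. The removed part has squared supremum at most $Kk$ and squared $L^2$ norm at most $k$. The remaining coefficients satisfy $|v_\omega|^2\le k/K$. Hence
\begin{equation}
\label{eq:tailnorms}
\|f_*\|_4^4\lesssim Kk^2,\qquad\sum_{\omega\notin\cH}|v_\omega|^4\le k^2/K.
\end{equation}

\emph{Step 1: separating the two parts.} Averaging over $t_0$ gives
\[
\E_{t_0}|A_*(\theta)|^2=\sum_{\omega\notin\cH}|v_\omega|^2\,\wh\rho(\theta-\theta_\omega)^2.
\]
Take $\theta=\theta_{\omega'}+\vartheta$, with $\omega'\in\cH$ and $\vartheta$ fixed. Then $\theta-\theta_\omega$ is uniform, so the mean over $\sigma$ is at most $k\sum\rho^2\le k/p$. Integrating over $\vartheta\in\supp b$ and summing over $\omega'$ gives $\E\|A_*\one_D\|^2\lesssim\kappa k$. The functions $A_1$ and $A_*\one_{D^c}$ have disjoint supports, so $I_u$ is additive on them. By \eqref{eq:lip} and Lemma~\ref{lem:head},
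\[
\E\Bigl|I_u(A)-I_u(A_*)-\sum_{\omega\in\cH}\psi(\ip u{v_\omega})\Bigr|\lesssim U^2k\sqrt\kappa,
\]
and likewise for $\i u$. Since $\ip ua^2+\ip{\i u}a^2=|u|^2|a|^2$, we also have
\begin{align*}
\Re\bigl(I_u(A_*)+I_{\i u}(A_*)\bigr)&=-\frac{|u|^2}{2\beta}\|A_*\|^2+\bigo\Bigl(U^4\!\int|A_*|^4\d\lambda\Bigr),\\
\Re\sum_{\omega\notin\cH}\bigl(\psi(\ip u{v_\omega})+\psi(\ip{\i u}{v_\omega})\bigr)&=-\frac{|u|^2}2\|f_*\|_2^2+\bigo(U^4k^2/K).
\end{align*}
It remains to compare the quadratic terms and to bound the quartic one.

\emph{Step 2: the quadratic term.} By \eqref{eq:parseval} and Lemma~\ref{lem:bump}, the mean of $\|A_*\|^2$ is $(\beta+\bigo(k^{-5}))\|f_*\|_2^2$. By pairwise independence and \eqref{eq:tailnorms}, its variance is at most $p^2\sum_x\rho(x)^4\,\|f_*\|_4^4\lesssim Kk^2/p\le\kappa k^2$.

\emph{Step 3: the quartic term.} Let $x_1,x_2,x_3\in\Gamma$ be independent with law $\rho$. Put $x_4=x_1+x_2-x_3$ and $g_j=f_*(t(x_j))$. Expanding the fourth power and using $p\rho(x_4)\le1$ gives
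\[
\E\int|A_*|^4\d\lambda\le\E_{x_1,x_2,x_3}\bigl|\E_{t_0,\sigma}\,g_1g_2\overline{g_3g_4}\bigr|.
\]
We bound the inner expectation in three cases.
\begin{itemize}
\item Suppose $x_1-x_3$ and $x_2-x_3$ are linearly independent, over $\mathbb Q$ or $\F_2$ respectively. Then $t(x_1),t(x_2),t(x_3)$ are independent and uniform, and the expectation equals $\sum_{\omega\notin\cH}|v_\omega|^4\le k^2/K$.
\item Suppose all four points coincide. This has probability at most $p^{-2}$, and the expectation is $\bigo(Kk^2)$.
\item Otherwise the four points split into two pairs of distinct points. Use $(x_1,x_3),(x_2,x_4)$ if $x_1\ne x_3$, and $(x_1,x_2),(x_3,x_4)$ if $x_1=x_3$. Cauchy--Schwarz and pairwise independence bound the expectation by $\|f_*\|_2^4\le k^2$.
\end{itemize}

We claim that linear dependence has probability $\bigo(p^{-1}\log^2k)$. In (F) its probability is at most $3/p$. In (T), the vector $y=x_1-x_3$ takes each value, including $0$, with probability at most $1/p$. If $y\ne0$, let $w$ be $y$ divided by the greatest common divisor of its entries. Dependence then means $x_2\in x_3+\Z w$. Comparing the Gaussian sum along this line with an integral bounds its probability by $(1+\sqrt p/|w|)/p$. With $R=\sqrt p\log k$,
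\[
\E\frac{\one_{y\ne0}}{|w|}\le\P[|y|>R]+\frac1p\sum_{1\le q\le R}\ \sum_{0<|w|\le R/q}\frac1{|w|}\lesssim\frac{R\log R}p\lesssim\frac{\log^2k}{\sqrt p},
\]
which proves the claim. Altogether
\[
\E\int|A_*|^4\d\lambda\lesssim\frac{k^2}K+\frac{Kk^2}{p^2}+\frac{k^2\log^2k}p\lesssim k^{1-\alpha/2}.\qedhere
\]
\end{proof}

The last lemma gives an unbiased estimator of $\Phi$ applied to a mean, and bounds its variance when the same samples serve many bins. For a function $Z$ of a real variable $\zeta$ define
\[
\cL Z=\begin{cases}Z'(1)-Z'(0)&\text{in (R) and (T)},\\ Z(1)-Z(0)-Z'(0)&\text{in (F)}.\end{cases}
\]
In both cases $\cL\,\e^{\i\zeta s}=\Phi(s)$.

\begin{lemma}
\label{lem:product}
Let $z=(z_l)$ be a bounded real random vector. Put $s_l=\E z_l$ and $\bC=\E[zz^{\mathsf T}]/m$. Let $z^{(1)},\dots,z^{(M)}$ be independent copies of $z$, where $M$ is an independent Poisson variable of mean $m$, and set
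\[
Z_l(\zeta)=\prod_{j=1}^M\Bigl(1+\frac{\i\zeta z_l^{(j)}}m\Bigr),\qquad X_l=\cL Z_l.
\]
Then $\E X_l=\Phi(s_l)$ and $\E|Z_l(1)|^2=\e^{\bC_{ll}}$. With $c_*=\max_l\bC_{ll}$,
\[
\Var\Bigl(\sum_lX_l\Bigr)\le9\,\|\bC\|_{\rm op}\,\e^{2c_*}\sum_l(1+s_l^2).
\]
\end{lemma}

\begin{proof}
A product of $M$ independent copies of a bounded variable $1+y$ has mean $\e^{m\E y}$. Therefore $\E Z_l(\zeta)=\e^{\i\zeta s_l}$ and
\[
\E\,Z_l(\zeta)\overline{Z_{l'}(\zeta')}=\exp\bigl(\i\zeta s_l-\i\zeta's_{l'}+\zeta\zeta'\bC_{ll'}\bigr).
\]
We may differentiate under the expectation, since $z$ is bounded and $M$ has all exponential moments. Expand $\e^{\zeta\zeta'\bC_{ll'}}$ and apply $\cL$ in each variable. As $\cL(\zeta^r\e^{\i\zeta s})=\i^{-r}\Phi^{(r)}(s)$, we obtain
\[
\Var\Bigl(\sum_lX_l\Bigr)=\sum_{r\ge1}\frac1{r!}\sum_{l,l'}(\bC_{ll'})^r\,\Phi^{(r)}(s_l)\overline{\Phi^{(r)}(s_{l'})}.
\]

For positive semidefinite matrices $P$ and $P'$, the Schur product theorem shows that $(\|P\|_{\rm op}\mathrm{Id}-P)\circ P'$ is positive semidefinite. Hence $\|P\circ P'\|_{\rm op}\le\|P\|_{\rm op}\max_lP'_{ll}$. The $r$-th entrywise power of $\bC$ thus has norm at most $\|\bC\|_{\rm op}c_*^{r-1}$. By \eqref{eq:Phi},
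\[
|\Phi^{(r)}(s)|^2\le(r+2)^2(1+s^2)\le9\cdot2^{r-1}(1+s^2).
\]
Summing over $r$ completes the proof.
\end{proof}

\section{Algorithms}
\label{sec:algs}

Both upper bounds use algorithm~\ref{alg:main}, which estimates $I_u(A)$ for many values of $u$ from one set of samples. It zeroes out very large samples, which keeps the bins weakly correlated. It also visits only $B\ll k$ bins, which keeps the runtime below $k$.

Let $Y$ denote a sample of $f$ at $t(x)$, including any noise, where $x$ has law $\rho$. In (R) this costs two samples of $S$. By \eqref{eq:energy} and Markov's inequality, there is a constant $C_0$ such that the event
\[
\cE=\bigl\{\E[\,|Y|^2\mid t_0,\sigma]\le C_0k\bigr\}
\]
has probability at least $0.99$. Let $B$ be the least power of two that is at least $k^{1-\alpha}$, and put
\[
W=k^{2-\gamma/2},\qquad m=\frac{C_0U^2k}{\alpha\log k}.
\]

In (R) and (T) the visited bins are $\vartheta_l=\vartheta_0+l\vartheta'$ for $0\le l<B$, with $\vartheta_0,\vartheta'$ independent and uniform. In (F) they are $\vartheta_l=\vartheta_0+\Theta l$ for $l\in\F_2^{\log_2B}$, with $\vartheta_0$ uniform and $\Theta$ an independent, uniformly random linear map. In both cases the $\vartheta_l$ are uniform and pairwise independent.

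\begin{algorithm}
\caption{\textsc{Census}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} sample access to $f$; parameters $k,\gamma,U$; a list of vectors $u$ with $|u|\le U$
\STATE draw $t_0$, $\sigma$, the bins $\vartheta_l$, and $M\sim\textrm{Poisson}(m)$
\FOR{$j=1$ to $M$}
\STATE draw $x_j\sim\rho$ and take a sample $Y_j$ of $f$ at $t(x_j)$
\STATE $Y_j^\circ\gets Y_j$ if $|Y_j|^2\le W$, and $Y_j^\circ\gets0$ otherwise
\ENDFOR
\FOR{each $u$ in the list}
\STATE form the $X_l$ of Lemma~\ref{lem:product} for $z_l^{(j)}=\ip u{Y_j^\circ\,\overline{\chi_{\vartheta_l}(x_j)}}$ \hfill\COMMENT{see section~\ref{sec:runtime}}
\STATE \textbf{output} $\wt\Psi(u)=(p/B)\sum_lX_l$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy}

\begin{lemma}
\label{lem:accuracy}
For each $u$ with $|u|\le U$,
\[
\E\bigl[\one_\cE\,|\wt\Psi(u)-I_u(A)|\bigr]\lesssim U^2k^{1-\alpha/2}.
\]
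\end{lemma}

\begin{proof}
\emph{Truncation.} Let $A^\circ$ be the windowed transform of $x\mapsto\E[Y^\circ\mid x,t_0,\sigma]$. For fixed $x$ we have $\E|Y|^4\lesssim k^{3-\gamma}$, except when $x=0$ in (R). This is clear in (T) and (F). In (R), for $x\ne0$, the point $\sigma(x)$ lies in $[-2|x|_\infty,2|x|_\infty]$ and has density at most $1/|x|_\infty$, so $\E|g(x)|^4\le4\|f\|_4^4$. At the exceptional point, $\E|Y|^2\lesssim k^2$ and $\rho(0)\le1/p$. Hence \eqref{eq:parseval} gives
\[
\E\|A-A^\circ\|^2\le\E\bigl[|Y|^2\one_{|Y|^2>W}\bigr]\lesssim\frac{k^{3-\gamma}}W+\frac{k^2}p\lesssim k^{1-\alpha}.
\]
By \eqref{eq:lip}, $\E|I_u(A)-I_u(A^\circ)|\lesssim U^2k^{1-\alpha/2}$. From now on fix $(t_0,\sigma)\in\cE$, so that $\|A^\circ\|^2\le C_0k$.

\emph{Choice of bins.} Given the bins, $\wt\Psi(u)$ has mean $(p/B)\sum_l\Phi(s_l)$, where $s_l=\ip u{A^\circ(\vartheta_l)}$. This quantity in turn has mean $I_u(A^\circ)$. By pairwise independence and $|\Phi(s)|\le2|s|$, its variance is at most $4U^2(p/B)\|A^\circ\|^2\lesssim U^2k^{1+2\alpha}$. Its standard deviation is thus $\bigo(Uk^{1-\alpha})$.

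\emph{Choice of samples.} Apply Lemma~\ref{lem:product} with the bins fixed. We have $c_*\le U^2C_0k/m=\alpha\log k$. For real numbers $y_l$,
\[
\E\Bigl(\sum_ly_lz_l\Bigr)^2\le U^2W\sum_{l,l'}y_ly_{l'}\,\wh\rho(\vartheta_l-\vartheta_{l'})\le U^2W\Lambda\sum_ly_l^2,
\]
where $\Lambda=1+2\sum_{l\ne0}\wh\rho(\vartheta_l-\vartheta_0)$ bounds every row sum of the non-negative matrix in the middle. Therefore $\|\bC\|_{\rm op}\lesssim\Lambda k^{1-\gamma/2}\log k$. Averaging over the bins,
\[
\E\Lambda\le1+2B/p\le3,\qquad\E\sum_l(1+s_l^2)\le B\bigl(1+U^2C_0k/p\bigr)\lesssim U^2B.
\]
By Cauchy--Schwarz, the conditional standard deviation of $\wt\Psi(u)$ has mean at most a constant times
\[
\frac pB\bigl(k^{1-\gamma/2}\log k\cdot k^{2\alpha}\cdot U^2B\bigr)^{1/2}\lesssim Uk^{1+5\alpha/2-\gamma/4}\sqrt{\log k}\lesssim Uk^{1-\alpha},
\]
where we used $\gamma=16\alpha$.
\end{proof}

\subsection{Runtime and sampling complexity}
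\label{sec:runtime}

We abandon the run if $M>2m$, which has probability $o(1)$. The algorithm then takes $\bigo(m)$ samples, all chosen in advance. Computing the products directly would cost $MB$ operations for each $u$, so we use power sums instead.

\begin{lemma}
\label{lem:runtime}
Suppose $M\le2m$. After $\bigo(m)$ operations of preprocessing, each $\wt\Psi(u)$ can be computed in $\bigo(B)$ operations, up to an error whose expectation on $\cE$ is $\bigo(1)$.
\end{lemma}

\begin{proof}
Fix $l$ and put $y_j=z_l^{(j)}/m$. Then $|y_j|\le U\sqrt W/m\le k^{-\gamma/5}$, $M\le k^2$, and
\[
Z_l(1)=\exp\sum_j\log(1+\i y_j),\quad Z_l'(1)=Z_l(1)\sum_j\frac{\i y_j}{1+\i y_j},\quad Z_l'(0)=\i\sum_jy_j.
\]
By Taylor expansion, knowing the sums $\sum_jy_j^r$ for $r\le\lceil100/\gamma\rceil$ to within $k^{-16}$ determines $X_l$ to within $k^{-3}(1+|Z_l(1)|)$. Since $\E|Z_l(1)|^2\le k^\alpha$ on $\cE$, this gives the stated error.

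Each power sum is a linear combination of $\bigo(1)$ sums
\[
T_l=\sum_jw_j\,\chi_{\vartheta_l}(x_j)^q,
\]
where $q$ is a bounded integer and $w_j$ is a monomial in the entries of $Y_j^\circ$ and their conjugates. Only the coefficients of the combination depend on $u$. It is therefore enough to compute such a sum for all $l$ in $\bigo(m)$ operations, to within any fixed negative power of $k$.

In (R) and (T) we can write $T_l=\sum_jw_j'\e^{2\pi\i l\phi_j}$ with $\phi_j\in\T$. Let $B'$ be a power of two of order $k^{1-\alpha/2}$. Round each $\phi_j$ to a multiple of $1/B'$, with remainder $\delta_j$. Since $|l\delta_j|\lesssim k^{-\alpha/2}$, a bounded number of Taylor terms of $\e^{2\pi\i l\delta_j}$ suffices. Each term needs one pass through the samples and one FFT of length $B'$. The cost is $\bigo(M+B'\log B')=\bigo(m)$.

In (F), $T_l$ does not depend on $l$ when $q$ is even. When $q$ is odd, add the numbers $w_j(-1)^{\vartheta_0\cdot x_j}$ into $B$ cells indexed by $\Theta^{\mathsf T}x_j$, and apply a Walsh--Hadamard transform. Each linear map of $x_j$ that we need, including $\sigma$, is evaluated in $\bigo(1)$ operations by splitting $x_j$ into four blocks and using tables of size $\bigo(p^{1/4})$.
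\end{proof}

\section{Worst-case analysis}
\label{sec:analysis}

We now convert the estimates of $\Psi$ into the two upper bounds. In each case we obtain error $\bigo(\eps k)$ with probability at least $0.95$, and the theorem follows on dividing $\eps$ by a constant. The exponent $c$ is taken small enough that $\eps^{-C}\le k^{\alpha/5}$ for each of the finitely many absolute constants $C$ that occur below.

\subsection{Recovery in Earth Mover Distance}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work in setting (R), and let $\mu=\sum_j\delta_{v_{\omega_j}}$. This is a measure of mass $k$ on $\C^2=\R^4$, with
\[
\int\e^{\i\ip uv}\d\mu(v)=k+\i\ip u{f(0)}+\Psi(u).
\]
We estimate the right side from $\wt\Psi(u)$ and one more sample of $f$ at $0$. By Lemmas~\ref{lem:head}, \ref{lem:accuracy} and~\ref{lem:runtime}, the expected error on $\cE$ is $\bigo(U^2k^{1-\alpha/5})$.

\emph{Moving $\mu$ to a grid.} Put $R=1/\eps$ and $L=\lceil\eps^{-2}\rceil$. Let $J$ be a Jackson kernel: a non-negative trigonometric polynomial of period one and degree less than $L$, with $\int_0^1J=1$ and $\int_0^1J(y)\sin^2(\pi y)\d y\lesssim L^{-2}$. Let $\mathcal G$ be the grid of spacing $2R/L$ in $[-2R,2R)^4$, and define
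\[
P(y\mid v)=\prod_{c=1}^4\frac1{2L}J\Bigl(\frac{y_c-v_c}{4R}\Bigr),\qquad\nu(y)=\int P(y\mid v)\d\mu(v)\qquad(y\in\mathcal G).
\]
Averaging over $2L$ equally spaced points integrates trigonometric polynomials of degree at most $L$ exactly. Thus $P(\cdot\mid v)$ is a probability distribution on $\mathcal G$.

If $|v|\le R$, then $|y_c-v_c|\le3R$, so $|y_c-v_c|\lesssim R\,|\sin(\pi(y_c-v_c)/4R)|$. The mean of $|y-v|$ under $P(\cdot\mid v)$ is then $\bigo(R/L)=\bigo(\eps)$. If $|v|>R$, then $|y-v|\le5|v|\le5\eps|v|^2$. Since $\int|v|^2\d\mu\le2k$, we can transport $\mu$ to $\nu$ at Euclidean cost $\bigo(\eps k)$.

\emph{Estimating $\nu$.} As a function of $v$, $P(y\mid v)$ is a combination of the exponentials $\e^{\i\ip uv}$ with $u\in\frac\pi{2R}\{1-L,\dots,L-1\}^4$. The coefficients have total modulus at most one. There are $\bigo(\eps^{-8})$ such vectors $u$, and all satisfy $|u|\le U:=\pi L/R\lesssim1/\eps$. Substituting our estimates gives numbers $\wt\nu(y)$. By Markov's inequality, with probability at least $0.95$,
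\[
\sum_{y\in\mathcal G}|\wt\nu(y)-\nu(y)|\lesssim\eps^{-10}k^{1-\alpha/5}.
\]
Round each $\Re\wt\nu(y)$ to the nearest non-negative integer, and then add or remove mass so that the total is $k$. The displayed bound still holds. The grid has diameter $\bigo(1/\eps)$, so the resulting measure is within transport cost $\bigo(\eps k+\eps^{-11}k^{1-\alpha/5})=\bigo(\eps k)$ of $\mu$. Both measures consist of $k$ unit masses, so by Birkhoff's theorem this cost is attained by a permutation.

\emph{Reading off the terms.} For each grid point, written $y=(y',y'')\in\C^2$, output with its multiplicity the pair
\[
\wt a=y',\qquad\wt\omega=\frac N\pi\Arg\frac{y''}{y'}.
\]
Here $\Arg\in[-\pi,\pi)$, and $\wt\omega=0$ if $y'y''=0$. This is the phase-shift formula of \cite{LWC}.

Suppose $y$ is matched with $v=a(1,\e^{\pi\i\omega/N})$, and let $r=|y-v|$. Clearly $|a-\wt a|\le r$. If $r\ge|a|/2$, then $|a||\omega-\wt\omega|/N\le3|a|/2\le3r$. Otherwise the argument of each entry has moved by at most $\arcsin(r/|a|)<\pi/6$. As $|\pi\omega/N|\le\pi/2$, no wrap-around occurs, and $|\omega-\wt\omega|/N\le\frac2\pi\arcsin(r/|a|)\le r/|a|$. So each pair contributes at most $4r$ to \eqref{eq:emd}, and $\EMD\lesssim\eps k$.

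The total cost is $\bigo(m+\eps^{-8}B+\eps^{-16})=\bigo(k/(\eps^2\log k))$.
\end{proof}

\subsection{The best $k$-term error}
\label{sec:err}

Fix an even Schwartz probability density $Q$ whose characteristic function $\wh Q$ is non-negative and supported in $[-1,1]$. For instance, let $\wh Q$ be the normalized self-convolution of a smooth, even, non-negative bump on $[-\frac12,\frac12]$.

\begin{proof}[Proof of Theorem~\ref{thm:err}(A)]
Multiply $f$ by $\sqrt k$, so that we are in setting (T) or (F) and want error $\bigo(\eps k)$. Take $U=1/\eps$. For $\tau\ge0$ let
\[
H(\tau)=\sum_\omega\min(|v_\omega|^2,\tau^2)-k\tau^2.
\]
Then $H(\tau)\le\Err_k(f)$, with equality when $\tau$ is the $k$-th largest modulus $\tau_*\le1$. Moreover
\begin{equation}
\label{eq:H}
\Err_k(f)-H(\tau)\le\begin{cases}k(\tau^2-\tau_*^2),&\tau\ge\tau_*,\\k(1-\tau^2/\tau_*^2),&\tau<\tau_*.\end{cases}
\end{equation}
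The second case holds because $H(\tau)\ge(\tau/\tau_*)^2H(\tau_*)$ there.

\emph{Smoothing the threshold.} Consider the $\bigo(1/\eps)$ numbers $\tau_0>0$ such that $\tau_0^2$ is a multiple of $\eps$ in $[\eps,1+2\eps]$. For each of them let $\tau$ be a positive random variable whose density is proportional to
\[
q(\tau)=\tau\Bigl[Q\Bigl(\frac{\tau-\tau_0}\eps\Bigr)+Q\Bigl(\frac{\tau+\tau_0}\eps\Bigr)\Bigr].
\]
This is the size-biased law of $|\tau_0+\eps\xi|$, where $\xi$ has density $Q$. Since $\E|\tau_0+\eps\xi|\ge\tau_0\ge\eps$, we have $\E(\tau-\tau_0)^2\lesssim\eps^2$ and $\E\tau^4\lesssim1$. We claim that
\begin{equation}
\label{eq:max}
0\le\Err_k(f)-\max_{\tau_0}\E H(\tau)\lesssim\eps k.
\end{equation}
To see this, choose $\tau_0^2\in[\tau_*^2+\eps,\tau_*^2+2\eps]$. Then $\E(\tau^2-\tau_*^2)_+\lesssim\eps$. If $\tau<\tau_*$, then $\tau_0-\tau\ge\eps/(2\tau_0)$, and so
\[
1-\frac{\tau^2}{\tau_*^2}\le\frac{2(\tau_0-\tau)}{\tau_0}\le\frac{4(\tau_0-\tau)^2}\eps.
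\]
Taking expectations in \eqref{eq:H} proves the claim.

\emph{Expressing $\E H(\tau)$ through $\Psi$.} Let $G(r)=\E(\tau^2-r^2)_+$, so that $\E\min(r^2,\tau^2)=G(0)-G(r)$. On the whole line, $q$ is an odd Schwartz function whose spectrum, in angular frequency, lies in $[-U,U]$. The operation $h\mapsto\int_r^\infty h$ takes odd functions of this kind to even ones, and multiplication by $r$ takes even ones to odd ones. Since $G'(r)$ is a constant multiple of $r\int_r^\infty q$, the function $rG(r)$ is odd and of the same kind. Hence
\[
rG(r)=\int_0^U\wt G(\varrho)\sin(\varrho r)\d\varrho,\qquad|\wt G|\le\frac2\pi\int_0^\infty rG(r)\d r=\frac{\E\tau^4}{2\pi}\lesssim1.
\]

Let $\varrho$ be uniform in $[0,U]$. Let $u\in\C$ be the projection to the plane of a uniform point on the sphere of radius $\varrho$ in $\R^3$. Given $\varrho$, the variable $\ip ua$ is uniform in $[-\varrho|a|,\varrho|a|]$. With the weight $w=U\varrho\,\wt G(\varrho)=\bigo(U^2)$ we therefore have $G(|a|)=\E[w\cos\ip ua]$, and
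\begin{equation}
\label{eq:repr}
\E H(\tau)=-\E_{\varrho,u}\bigl[w\Re\Psi(u)\bigr]-kG(0).
\end{equation}

\emph{Estimation.} Draw $n_0=\lceil U^{12}\rceil$ independent copies of $(\varrho,u)$. Replace the expectation on the right of \eqref{eq:repr} by the empirical mean of $w\Re\wt\Psi(u)$. There are three sources of error, which we bound in expectation on $\cE$.
\begin{itemize}
\item Replacing $\wt\Psi(u)$ by $I_u(A)$ costs $\bigo(U^4k^{1-\alpha/2})$, by Lemmas~\ref{lem:accuracy} and~\ref{lem:runtime}.
\item Replacing the empirical mean by $\E_{\varrho,u}$ costs $\bigo(U^4k/\sqrt{n_0})$, because $|I_u(A)|\le U^2\|A\|^2$.
\item Replacing $I_u(A)$ by $\Psi(u)$ costs $\bigo(U^6k^{1-\alpha/5})$, by Lemma~\ref{lem:tail} and the fact that $(\varrho,\i u)$ has the same law as $(\varrho,u)$.
\end{itemize}
Each of these is $\bigo(\eps^2k)$. Sum over the $\bigo(1/\eps)$ values of $\tau_0$ and apply Markov's inequality. With probability at least $0.95$, all the numbers $\E H(\tau)$ are estimated to within $\bigo(\eps k)$. By \eqref{eq:max}, the largest estimate is the required answer.

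The functions $G$ and $\wt G$ do not depend on $f$, and quadrature evaluates them to within $\eps^{10}$ in $\eps^{-\bigo(1)}$ operations. The total cost is $\bigo(m+n_0B+\eps^{-\bigo(1)})=\bigo(k/(\eps^2\log k))$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

\subsection{Two indistinguishable priors}

With $Q$ as in section~\ref{sec:err}, let $P_\pm$ have density $Q(x)(1\pm\cos2x)$. These are symmetric probability distributions. Their characteristic functions differ by
\[
\Delta(s)=\wh Q(s-2)+\wh Q(s+2)\ge0,
\]
which is supported in $1\le|s|\le3$. In particular they have the same variance. Their first absolute moments $M_\pm$ differ, because $|x|=\pi^{-1}\int_\R(1-\cos sx)s^{-2}\d s$ gives $M_--M_+=\pi^{-1}\int_\R\Delta(s)s^{-2}\d s>0$.

\begin{lemma}
\label{lem:hybrid}
Let $\xi_j$ be at most $2k$ independent variables, all with law $P_+$ or all with law $P_-$. Consider an experiment with a bounded number of steps, whose $r$-th step reveals
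\[
y_r=\sum_jc_{rj}\xi_j+g_r.
\]
Here $g_r$ is a fresh standard normal variable, and the real numbers $c_{rj}$ may depend on earlier observations and on independent randomness. If always $\sum_rc_{rj}^2\le I_0:=1/(8\log k)$ for every $j$, then the two laws of the transcript are at total variation distance $\bigo(1/k)$.
\end{lemma}

\begin{proof}
Change the laws of the $\xi_j$ one at a time. It suffices to bound the effect of one change by $\bigo(k^{-2})$, with the other $\xi_{j'}$ and the independent randomness held fixed. Appending one more observation cannot decrease the distance, so we may assume $\sum_rc_{rj}^2=I_0$ exactly.

Relative to $\xi_j=0$, the likelihood of the transcript under $\xi_j=x$ is
\[
\exp\bigl(xX-x^2I_0/2\bigr),\qquad X=\sum_rc_{rj}\Bigl(y_r-\sum_{j'\ne j}c_{rj'}\xi_{j'}\Bigr).
\]
Thus $X$ is a sufficient statistic. The likelihood has mean one for every $x$, so $X\sim\mathcal N(0,I_0)$ when $\xi_j=0$. It follows that $X/I_0\sim\mathcal N(x,1/I_0)$ when $\xi_j=x$.

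The distance is therefore at most the $L^1$ norm of the function with Fourier transform $F(s)=\Delta(s)\e^{-s^2/(2I_0)}$. By Cauchy--Schwarz and Plancherel this norm is $\bigo(\|F\|_2+\|F'\|_2)$, which is
\[
\bigo\bigl(I_0^{-1}\e^{-1/(2I_0)}\bigr)=\bigo(k^{-2}).\qedhere
\]
\end{proof}

In each application below, a correct algorithm would identify the prior with probability $0.9-o(1)$, so the hypothesis of the lemma must fail. A complex observation counts as two real ones. We use repeatedly that a sum of independent, symmetric variables with uniformly bounded kurtosis has fourth moment at most a constant times its squared variance. Together with Markov's inequality and $\gamma<1$, this shows that our random signals meet the required fourth-moment condition with probability $1-o(1)$.

\subsection{Sparse signals}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\omega_j=j$ for $1\le j\le k$.

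(A) Let $a_j=\pm(1+\delta\xi_j)/2$, with independent uniform signs that are revealed to the algorithm. Here $\delta=C\eps$ for a large constant $C$. If $\eps_0$ is small, then $S\in\cS_\gamma$ with probability $1-o(1)$. By the law of large numbers, with probability $1-o(1)$,
\[
\sum_j\Bigl||a_j|-\frac12\Bigr|=\frac{\delta k}2\bigl(M_\pm+\bigo(\delta)+o(1)\bigr).
\]
An output with $\EMD\le\eps k$ determines the left side to within $\eps k$, and so identifies the prior.

After subtracting known terms and normalizing the noise, each sample adds $\delta^2/(2k)$ to $\sum_rc_{rj}^2$. This is true wherever the sample is taken, since $|\e^{2\pi\i jt}|=1$. Lemma~\ref{lem:hybrid} gives $m\delta^2/(2k)>1/(8\log k)$.

(B) We hide the noise in the coefficients. Let
\[
a_j=c_1\bigl(c_2g_j+\xi_j\one_{k/3<j\le2k/3}\bigr),
\]
where the $g_j$ are independent standard complex Gaussians and $c_1,c_2$ are small constants. With probability $1-o(1)$ we have $S\in\cS_\gamma$ and
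\[
\sum_j|a_j|=c_1k\bigl(M_\pm/3+\bigo(c_2)+o(1)\bigr).
\]
So the output again identifies the prior when $\eps_0$ is small.

Apply the Gram--Schmidt process to the vectors $(\e^{2\pi\i jt})_{j=1}^k$, in the order in which the times $t$ are chosen. Omit any vector that depends linearly on earlier ones, since its sample is already known. This produces orthonormal vectors $e_1,e_2,\dots$, each determined by the past, and the samples are equivalent to the numbers $\sum_je_r(j)a_j$. Conditionally on the $\xi_j$ and the past, $\sum_je_r(j)g_j$ is a standard complex Gaussian. We are thus in the situation of Lemma~\ref{lem:hybrid}, with
\[
\sum_rc_{rj}^2=\frac2{c_2^2}\sum_r|e_r(j)|^2=\frac2{c_2^2}\,\sup_{v\in\mathcal V}\frac{|v(j)|^2}{\sum_{l=1}^k|v(l)|^2}.
\]
Here $\mathcal V$ is the span of the sequences $(\e^{2\pi\i lt})_{l\in\Z}$ over the chosen times $t$, and $0/0=0$.

We bound the supremum by the argument of \cite{BE}. The space $\mathcal V$ is shift-invariant and has dimension at most $m$. Let $L=\lfloor k/4\rfloor$, and restrict $\mathcal V$ to $\{0,\dots,L\}$. The orthogonal projection onto the restricted space has trace at most $m$, so one of its diagonal entries is at most $m/(L+1)$. That is, for some $l_0\in\{0,\dots,L\}$,
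\[
|v(l_0)|^2\le\frac m{L+1}\sum_{l=0}^L|v(l)|^2\qquad\text{for all }v\in\mathcal V.
\]
Shift this inequality by $j-l_0$. For $k/3<j\le2k/3$ the shifted interval lies in $\{1,\dots,k\}$, so the supremum is at most $4m/k$. Lemma~\ref{lem:hybrid} now gives $8m/(c_2^2k)>1/(8\log k)$.
\end{proof}

\subsection{Non-sparse functions}

\begin{proof}[Proof of Theorem~\ref{thm:err}(B)]
We may assume $c\le1/10$. Let $\delta=C\eps$ with $C$ large. For $1\le j\le2k$ put $a_j=\pm(1+\delta\xi_j)/\sqrt{2k}$, with revealed random signs as before. The estimates below hold with probability $1-o(1)$.

Write $\|a\|_{(k)}$ for the $\ell_2$ norm of the $k$ largest entries of a sequence. This is a norm, and $\Err_k(f)=\|f\|_2^2-\|\wh f\|_{(k)}^2$. By symmetry of $P_\pm$, the $k$ largest of the $\xi_j$ have sum $k(M_\pm+o(1))$. Hence
\begin{equation}
\label{eq:top}
\|a\|_{(k)}^2=\tfrac12+\delta M_\pm+\bigo(\delta^2)+o(\delta),\qquad\|a\|_2^2=1+\bigo(\delta^2)+o(\delta),
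\end{equation}
and $\max_j|a_j|\le k^{-0.4}$.

\emph{The circle.} Let $N=k^4$. On the arc $[r/N,(r+1)/N)$ let $2f$ take the constant value $\sum_ja_j\e^{2\pi\i jr/N}+g_r$, with independent standard complex Gaussians $g_r$. The first part differs uniformly from $\sum_ja_j\e^{2\pi\i jt}$ by $\bigo(k^{-2})$. The second part has squared norm $1+\bigo(1/k)$. Its Fourier coefficients are bounded by the largest entry of the normalized DFT of $(g_r)$, which is at most $k^{-1.9}$. So $\|f\|_2\le1$, and \eqref{eq:top} gives
\[
4\Err_k(f)=\tfrac32-\delta M_\pm+\bigo(\delta^2)+o(\delta).
\]
An estimate to within $\eps$ identifies the prior. Each newly queried arc adds $\delta^2/k$ to $\sum_rc_{rj}^2$, and a repeated arc reveals nothing. Lemma~\ref{lem:hybrid} gives the bound.

\emph{The cube.} Let $s(x)=\sum_{j\le2k}a_j(-1)^{x_j}$ and $f(x)=\operatorname{sign}(s(x)+g_x)$, with independent standard normal $g_x$. We may reveal $s(x)+g_x$ itself to the algorithm. Each new query then adds $\delta^2/(2k)$ to $\sum_rc_{rj}^2$, so it remains to show that $\Err_k(f)$ identifies the prior.

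Given $a$, the mean of $f(x)$ is $F(x)=h(s(x))$, where $h(s)=\E\operatorname{sign}(s+g)$ for a standard normal $g$. The function $h$ has bounded derivatives of all orders. By Hoeffding's inequality, all Fourier coefficients of $f-F$ are at most $2^{-n/3}$. Taking finite differences in one or two coordinates gives
\[
\wh F(\{j\})=a_j\,\E_xh'(s(x))+\bigo(a_j^2),\qquad|\wh F(T)|\lesssim\max_ja_j^2\quad(|T|\ge2).
\]
Also $\wh F(\emptyset)=0$, and $\wh F(T)=0$ unless $T\subseteq\{1,\dots,2k\}$. Lindeberg's replacement argument and \eqref{eq:top} give
\[
\E_xh'(s(x))=\E h'(\|a\|_2\,g)+\bigo\Bigl(\sum_j|a_j|^3\Bigr)=h_0+\bigo(\delta^2)+o(\delta),
\]
where $h_0=\E h'(g)>0$. Errors of size $\bigo(k^{-0.8})$ in each coefficient change $\|\cdot\|_{(k)}$ by $\bigo(k^{-0.3})=o(\delta)$. Therefore
\[
\Err_k(f)=1-h_0^2\bigl(\tfrac12+\delta M_\pm\bigr)+\bigo(\delta^2)+o(\delta),
\]
as required.
\end{proof}

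\begin{proof}[Proof of Theorem~\ref{thm:err}(C)]
On $\T$ let $f$ be $w^{-1/2}$ times the indicator of a uniformly placed arc of length $w$. Then $\|f\|_2=1$ and $\|f\|_4^4=1/w$. For $w=1/k$, every coefficient with $|\omega|\le k/2$ has squared modulus at least $4/(\pi^2k)$, so $\Err_k(f)\le0.6$. For $w=1/(100k)$, every coefficient has squared modulus at most $w$, so $\Err_k(f)\ge0.99$.

On $\F_2^n$ use normalized indicators of random cosets of subspaces of codimension $\lfloor\log_2k\rfloor$ and $\lfloor\log_2k\rfloor+3$. These have $\Err_k(f)=0$ and $\Err_k(f)\ge3/4$ respectively.

In all four cases an algorithm taking $m$ samples sees only zeros with probability at least $1-2m/k$. Hence $m=\Omega(k)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The Earth Mover Distance entered \cite{LWC} as a way to report the error of a sparse Fourier algorithm on noisy data. We have shown that it also changes the complexity of the problem. For signals satisfying \eqref{eq:class} and small fixed accuracy, the optimal sampling and runtime complexity is $\Theta(k/\log k)$. Neither adaptivity nor the absence of noise changes this order.

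These results are asymptotic. Our exponents are small, and we have not implemented the algorithms or shown a gain at practical sizes. Two mathematical questions also remain. The first is the dependence on $\eps$ for exact samples, which Theorem~\ref{thm:lower}(B) does not determine. The second is whether Theorem~\ref{thm:upper} needs its fourth-moment condition. The examples behind Theorem~\ref{thm:err}(C) are not sums of $k$ exponentials on the line, so they do not settle this.

\end{document}
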